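# Distributed Economic Dispatch without Mass Conservation: Gradient Push-Sum over Directed Networks with Outdated Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analyses of gradient push-sum under delays rely on mass conservation: every transmitted share is counted exactly once. The delayed update rule printed by Yang et al. for the economic dispatch problem (EDP) lacks this property, because it applies current weights to outdated states. This paper asks when that rule solves the EDP. Costs are strictly convex, the optimal incremental cost is unique, and step-sizes are nonincreasing, vanishing and nonsummable. On a fixed strongly connected network the rule is exact for all bounded delays, and we give a necessary and sufficient condition for it to tolerate a growing delay bound. For every finite family of two or more graphs with strongly connected union, some periodic switching makes it fail with a single one-step delay per period. For i.i.d. graphs and independent i.i.d. delays supported on $\{0,\dots,\bar\tau\}$, $\bar\tau\ge1$, with square-summable step-sizes, it is almost surely exact if and only if the weight matrices share a positive fixed vector. Finally, a vanishing damping of the weights restores exactness on every uniformly jointly strongly connected network, with step-size $c/t$ and delays as large as $O(t/\ln^4 t)$.**

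***Index Terms*—Economic dispatch, gradient push-sum method, mass conservation, switching networks, unbounded delays.**

## I. INTRODUCTION

Economic dispatch divides a given demand among generators at the least cost. Its dual has a single variable, the incremental cost, which makes it well suited to consensus methods. Yang et al. [1] applied gradient push-sum [2], [3] to this dual and considered time-varying directed networks with bounded delays.

Two models of delay appear in [1]. In the update rule [1, (15)], an agent combines an outdated state of each neighbor, so a state may be used several times or never. The convergence proof treats the augmented system [1, (16)], in which each share travels along its link and is added exactly once. The two are presented as the same system, but only the second conserves mass. The first is natural in its own right: on a fixed network, it describes agents that keep the last value received from each neighbor. This raises the question of *whether gradient push-sum needs mass conservation at all*.

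The literature on delayed push-sum works to preserve conservation. It does so through exact delivery [4]–[6] or through running sums [7], [8], and it assumes bounded delays. For averaging, [9] allows logarithmically growing communication gaps. When packets are simply lost, push-sum averaging is biased [10].

Outdated states have mainly been studied without push-sum [11], [12]. The authors of [4] distinguish the two delay models. They also show that, for a fixed doubly stochastic matrix and constant delays, the agents keep equal stationary weights. Closest to our fixed-network result is [13], which allows unbounded delays on fixed undirected networks and reaches an approximate optimum with a constant step-size. For row-stochastic weights without delays, [14] shows that switching can prevent convergence.

To our knowledge, the rule [1, (15)] itself has not been analyzed. Under the assumptions of Section III, the contributions of this paper are as follows.

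1) On a fixed strongly connected digraph, conservation is unnecessary. The rule finds the exact optimum, and we determine which growing delay bounds it tolerates (Theorem 1).
2) For every finite family of at least two graphs with strongly connected union, the rule fails for some periodic switching with one unit delay per period (Theorem 2). Thus [1, Theorem 2] is false for the printed rule. Nothing here contradicts it for the conservative model.
3) For independent random graphs and delays, the outcome is decided by whether the weight matrices have a common positive fixed vector. Without one, the push-sum weights collapse exponentially (Theorem 3).
4) A vanishing damping factor repairs the rule on all uniformly jointly strongly connected networks, even for almost linearly growing delays (Theorem 4). It needs no running sums or additional messages.

Section II fixes notation, and Section III states the problem and the algorithm. Section IV contains the results and their proofs. Section V works out examples, and Section VI concludes.

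## II. PRELIMINARIES AND NOTATIONS

There are $N\ge2$ agents. A *weight matrix* $\mathbf A$ is a column-stochastic matrix with positive diagonal. Its graph has a link $(j,i)$ whenever $i\ne j$ and $A_{ij}>0$. The *out-degree weights* of [1] are $A_{ij}=1/(d_j+1)$ when $i=j$ or $(j,i)$ is a link, where $d_j$ is the out-degree of $j$.

A sequence of graphs is *uniformly jointly strongly connected* if, for some integer $T$, every $T$ consecutive graphs have a strongly connected union. A *family* $\mathcal A$ is a finite set of weight matrices whose graphs have a strongly connected union. A *common fixed vector* of $\mathcal A$ is a vector $\boldsymbol\pi>0$ with $\mathbf A\boldsymbol\pi=\boldsymbol\pi$ for all $\mathbf A\in\mathcal A$.

We use the Perron–Frobenius theorem and two facts from probability [15]. A martingale bounded in $L^2$ converges almost surely (a.s.). By Lévy's Borel–Cantelli lemma, events $B_t\in\mathcal F_{t+1}$ occur infinitely often a.s. on $\{\sum_t\mathbb P(B_t\mid\mathcal F_t)=\infty\}$.

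*Notations:* Vector inequalities are entrywise, $\|\cdot\|$ is the $\ell_1$ norm, $\mathbf e_i$ is a unit vector, and $H=\{\mathbf f:\mathbf 1^{\mathsf T}\mathbf f=0\}$. Sequences are extended to negative times by their value at time $0$. The letter $C$ denotes a constant independent of time, whose value may change.

## III. PROBLEM FORMULATION AND ALGORITHM

### A. Formulation of the EDP

The problem is

$$\min\ \sum_{i=1}^N C_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i=D,\qquad x_i\in X_i=[x_i^{\min},x_i^{\max}].\tag{1}$$

As in [1], the demand is split into virtual local demands $D_i$ with sum $D$. Define

$$x_i(\lambda)=\arg\min_{x\in X_i}\{C_i(x)-\lambda x\},\qquad g_i(\lambda)=x_i(\lambda)-D_i.$$

*Assumption 1:* Each $C_i$ is strictly convex and continuously differentiable, and $\sum_i g_i$ has a unique zero $\lambda^*$.

Each $g_i$ is then continuous and nondecreasing, and $|g_i|\le\bar G$ for some $\bar G$. The optimal dispatch is $x_i(\lambda^*)$. The vector $\mathbf g^*=(g_i(\lambda^*))_i$ lies in $H$, and it vanishes only when the virtual demands already form the optimal dispatch.

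### B. Gradient Push-Sum with Outdated States

Let $\mathbf A(t)$ be weight matrices and let $\tau_{ji}(t)\ge0$ be the delay on link $(j,i)$, with $\tau_{ii}(t)=0$. For a vector sequence $\mathbf z$, put

$$\mathcal L_t[\mathbf z]_i=\sum_j A_{ij}(t)\,z_j\big(t-\tau_{ji}(t)\big).\tag{2}$$

Starting from $\mathbf y(0)=\mathbf 1$ and an arbitrary $\mathbf v(0)$, the agents compute

$$\begin{aligned}&\mathbf w(t+1)=\mathcal L_t[\mathbf v],\qquad \mathbf y(t+1)=\mathcal L_t[\mathbf y],\\&\lambda_i(t+1)=w_i(t+1)/y_i(t+1),\\&v_i(t+1)=w_i(t+1)-\gamma(t+1)\,g_i(\lambda_i(t+1)).\end{aligned}\tag{3}$$

With out-degree weights, this is [1, (15)]. We say that (3) *solves the EDP* if $\lambda_i(t)\to\lambda^*$ for all $i$, for every instance and every $\mathbf v(0)$. The outputs $x_i(\lambda_i(t))$ then converge to the optimal dispatch.

*Assumption 2:* The step-size $\gamma(t)$ is positive and nonincreasing, tends to zero, and satisfies $\sum_t\gamma(t)=\infty$. We set $\gamma(0)=\gamma(1)$.

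Assumptions 1 and 2 hold throughout.

*Remark 1:* In the conservative model, the share $A_{ij}(s)v_j(s)$ is added to agent $i$ exactly once. In (2), the total weight given to $v_j(s)$ over all agents and times need not equal one. One could also attach the old out-degree to the old state. That variant agrees with (3) on a fixed network, but we do not study it under switching.

## IV. MAIN RESULTS

Section IV-A reduces convergence to a linear inequality. Sections IV-B, IV-C and IV-D treat fixed, switching and random networks. Section IV-E gives the repair.

### A. A Comparison Lemma

Fix the matrices, delays and step-size. Call $\mathbf f\in\mathbb R^N$ *restoring* if there exist

- a solution of $\mathbf r(t+1)=\mathcal L_t[\mathbf r]$ with $r_-:=\inf_{i,t}r_i(t)>0$,
- a nonincreasing scalar sequence $m(t)\to-\infty$, and
- vectors $\mathbf u(t)\to\mathbf 0$ and a summable sequence $\eta(t)\ge0$,

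such that $\mathbf b=m\mathbf r+\mathbf u$ satisfies

$$\mathcal L_t[\mathbf b]-\gamma(t+1)\mathbf f\le\mathbf b(t+1)+\eta(t)\mathbf 1,\qquad t\ge0.\tag{4}$$

*Lemma 1:* If every $\mathbf f$ with $\mathbf 1^{\mathsf T}\mathbf f>0$ is restoring, then (3) solves the EDP.

*Proof:* Fix $p>\lambda^*$ and $\delta>0$. The vector $\mathbf f=(g_i(p))_i$ has positive sum and is therefore restoring. Choose $C_0$ with $\mathbf r(0)\le C_0\mathbf y(0)$. Since $\mathcal L_t$ preserves order, $\mathbf r(t)\le C_0\mathbf y(t)$ for all $t$.

Choose $t^*$ such that $\sum_{t\ge t^*}\eta(t)\le\delta r_-$, and such that $|u_i(t)|+\bar G\gamma(t)\le\delta r_-$ for all $i$ and $t\ge t^*$. Define

$$\hat m(t)=\max\{m(t)+c,\delta\}+\frac1{r_-}\sum_{t^*\le s<t}\eta(s),\qquad\hat{\mathbf b}=\hat m\mathbf r+\mathbf u.$$

Let $\boldsymbol\zeta=\mathbf v-p\mathbf y$, and take $c$ so large that $\boldsymbol\zeta(t)\le\hat{\mathbf b}(t)$ for $t\le t^*$.

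For $t\ge t^*$ and $s\le t$,

$$\hat m(s)-\hat m(t+1)\le m(s)-m(t+1)-\eta(t)/r_-.$$

Together with (4) and $\mathcal L_t[\mathbf r]=\mathbf r(t+1)$, this gives

$$\mathcal L_t[\hat{\mathbf b}]-\gamma(t+1)\mathbf f\le\hat{\mathbf b}(t+1).\tag{5}$$

We show by induction that $\boldsymbol\zeta\le\hat{\mathbf b}$ at all times. By (3),

$$\zeta_i(t+1)=\mathcal L_t[\boldsymbol\zeta]_i-\gamma(t+1)g_i(\lambda_i(t+1)),\qquad\mathcal L_t[\boldsymbol\zeta]_i=(\lambda_i(t+1)-p)\,y_i(t+1).$$

If $\lambda_i(t+1)\ge p$, then $g_i(\lambda_i(t+1))\ge f_i$, and (5) completes the step. Otherwise $\zeta_i(t+1)\le\bar G\gamma(t+1)\le\hat b_i(t+1)$.

For large $t$ we have $\hat{\mathbf b}(t)\le3\delta\mathbf r(t)$. Hence $(\lambda_i(t)-p)y_i(t)\le4\delta r_i(t)\le4\delta C_0y_i(t)$. Letting $\delta\downarrow0$ and then $p\downarrow\lambda^*$ gives $\limsup_t\lambda_i(t)\le\lambda^*$. The lower bound follows by applying the same argument to $-\mathbf v$ and the functions $-g_i(-\lambda)$. ■

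### B. Fixed Networks

Let $\sigma:\mathbb Z_+\to\mathbb Z_+$ be nondecreasing, with $\sigma(t)\le t$ and $\sigma(t)\to\infty$. Delays are *admissible* if $t-\tau_{ji}(t)\ge\sigma(t)$ on all links. Following the usual construction for asynchronous iterations [11], [13], define epochs by

$$t_0=0,\qquad t_{k+1}=1+\min\{t:\sigma(t)\ge t_k\}.$$

Then $t_1=1$, and for $k\ge1$,

$$t_k\le t+1<t_{k+1}\quad\Longrightarrow\quad t_{k-1}\le\sigma(t)<t_k.\tag{6}$$

*Theorem 1:* Let $\mathbf A(t)\equiv\mathbf A$ have a strongly connected graph. Then (3) solves the EDP for all admissible delays if and only if

$$\sum_k\gamma(t_k)=\infty.\tag{7}$$

In particular, it solves the EDP for all bounded time-varying delays.

*Proof:* Let $\boldsymbol\pi>0$ satisfy $\mathbf A\boldsymbol\pi=\boldsymbol\pi$ and $\mathbf 1^{\mathsf T}\boldsymbol\pi=1$. The constant sequence $\mathbf r\equiv\boldsymbol\pi$ solves $\mathbf r(t+1)=\mathcal L_t[\mathbf r]$ for any delays.

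*Sufficiency.* Let $F=\mathbf 1^{\mathsf T}\mathbf f>0$. The range of $\mathbf A-\mathbf I$ is $H$, so the Poisson equation $(\mathbf A-\mathbf I)\mathbf h=\mathbf f-F\boldsymbol\pi$ has a solution. Subtracting a multiple of $\boldsymbol\pi$, we may take $\mathbf h\le\mathbf 0$. Put

$$\mathbf u(t)=\gamma(t)\mathbf h,\qquad m(t)=-F\sum_{l=1}^k\gamma(t_{l+1})\quad\text{for }t_k\le t<t_{k+1}.$$

By (7), $m(t)\to-\infty$. By (6), every time $s$ read at step $t$ satisfies $m(s)\le m(t+1)+F\gamma(t+1)$. Also $\gamma(s)\mathbf h\le\gamma(t+1)\mathbf h$. Therefore

$$\mathcal L_t[\mathbf b]\le\big(m(t+1)+F\gamma(t+1)\big)\boldsymbol\pi+\gamma(t+1)\mathbf A\mathbf h=\mathbf b(t+1)+\gamma(t+1)\mathbf f.$$

Thus $\mathbf f$ is restoring, and Lemma 1 applies.

*Necessity.* Suppose (7) fails, and let every link read time $\sigma(t)$ at step $t$. Put $p=\lambda^*+1$ and $z_i=(v_i-py_i)/\pi_i$. Let $\mu_k$ be the minimum of $z_j(s)$ over all $j$ and $s<t_k$. For $t_k\le t+1<t_{k+1}$, (6) and $\mathbf A\boldsymbol\pi=\boldsymbol\pi$ give

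$$z_i(t+1)\ge A_{ii}z_i(t)+(1-A_{ii})\mu_k-\gamma(t_k)\bar G/\pi_i.$$

Let $c=\bar G/\big((1-\max_iA_{ii})\min_i\pi_i\big)$, which is finite by strong connectivity. Induction within the epoch gives $\mu_{k+1}\ge\mu_k-c\gamma(t_k)$. If all entries of $\mathbf v(0)$ are large, every $\mu_k$ is therefore positive. Then $\lambda_i(t)>\lambda^*+1$ for all $t\ge1$.

Finally, delays bounded by $\bar\tau$ correspond to $\sigma(t)=\max\{0,t-\bar\tau\}$. In that case $t_{k+1}=t_k+\bar\tau+1$ for $k\ge1$, and (7) follows from Assumption 2. ■

*Remark 2:* Take $\gamma(t)=t^{-\alpha}$ with $0<\alpha\le1$, and a delay bound of order $t^q$ with $0\le q<1$. Then $t_k\asymp k^{1/(1-q)}$, so (7) holds exactly when $\alpha+q\le1$. For $\gamma(t)=1/t$ and a delay bound of order $(\ln t)^q$, it holds exactly when $q\le1$.

*Remark 3:* On a fixed network, $\mathbf y(t)\ge\boldsymbol\pi/\max_i\pi_i$ whatever the delays. In the conservative model, an agent that receives nothing for $\bar\tau$ steps has its weight multiplied by $A_{ii}^{\bar\tau}$. Giving up conservation removes this exponential loss. Theorem 1 also covers lost and duplicated packets, provided the last values received are admissibly recent.

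### C. Switching Networks

Theorem 1 works because a constant sequence is unaffected by delays. Under switching, the analogous solutions oscillate, and a delay samples them at the wrong phase. No choice of family avoids this.

*Theorem 2:* Let $\mathcal A$ be a family with at least two members. There is a periodic sequence using all members of $\mathcal A$, with one link delayed by one step once per period and no other delays, for which the following holds.

(a) If $\mathcal A$ has no common fixed vector, every $y_i(t)$ grows exponentially. For every instance, $\lambda_i(t)>\lambda^*+1$ for all $i$ and $t\ge1$ whenever all entries of $\mathbf v(0)$ are large enough.

(b) If $\mathcal A$ has a common fixed vector, there is a proper subspace $Z$ of $H$ such that $\boldsymbol\lambda(t)\not\to\lambda^*\mathbf 1$ for every instance with $\mathbf g^*\notin Z$ and every $\mathbf v(0)$.

*Proof:* We first analyze an arbitrary schedule of this type. Let $\mathbf A(0),\dots,\mathbf A(K-1)$ be one period, and write $\boldsymbol\Phi(t,s)=\mathbf A(t-1)\cdots\mathbf A(s)$, with $\boldsymbol\Phi(t,t)=\mathbf I$. Suppose the link $(j,i)$ is present and delayed at step $s$, where $1\le s\le K-1$.

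No value from an earlier period is read. Hence the recursion $\mathbf z(t+1)=\mathcal L_t[\mathbf z]-\mathbf f_{t+1}$ has a period map

$$\mathbf z(K)=\mathbf P\mathbf z(0)-\sum_{t=1}^K\boldsymbol\Psi_t\mathbf f_t\tag{8}$$

with fixed matrices $\mathbf P\ge0$ and $\boldsymbol\Psi_t$. The diagonal of $\mathbf P$ is positive. So is the entry corresponding to each link of the union graph, because a path can wait, cross that link once, and wait again. Thus $\mathbf P$ is primitive, as is $\boldsymbol\Phi(K,0)$. Let $\rho$ and $\boldsymbol\ell>0$ be the Perron root and left Perron vector of $\mathbf P$.

Suppose $\mathbf h$ is a $K$-periodic solution of the delay-free recursion

$$\mathbf h(t+1)=\mathbf A(t)\mathbf h(t)-\mathbf f,\tag{9}$$

and put $\Delta=h_j(s-1)-h_j(s)$. Started at $\mathbf h(0)$ with $\mathbf f_t\equiv\mathbf f$, the delayed recursion agrees with $\mathbf h$ up to time $s$. At time $s+1$ it differs from $\mathbf h$ by $A_{ij}(s)\Delta\,\mathbf e_i$. Multiplying (8) by $\boldsymbol\ell^{\mathsf T}$ gives

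$$(\rho-1)\boldsymbol\ell^{\mathsf T}\mathbf h(0)-\sum_{t=1}^K\boldsymbol\ell^{\mathsf T}\boldsymbol\Psi_t\mathbf f=\omega\Delta,\qquad\omega:=A_{ij}(s)\,\boldsymbol\ell^{\mathsf T}\boldsymbol\Phi(K,s+1)\mathbf e_i>0.\tag{10}$$

The *doubled sequence* lists every member of $\mathcal A$ twice in succession.

*(a)* Use the doubled sequence and $\mathbf f=\mathbf 0$. Let $\mathbf h>0$ be the periodic solution of (9) given by the Perron vector of $\boldsymbol\Phi(K,0)$. If $\mathbf h(s)=\mathbf h(s-1)$ for all odd $s$, then $\mathbf h$ is constant and is a common fixed vector, which is excluded.

Since $\mathbf 1^{\mathsf T}\mathbf h$ is constant, it follows that $h_j(s)<h_j(s-1)$ for some odd $s$ and some $j$. This agent has an out-neighbor $i$ under $\mathbf A(s-1)=\mathbf A(s)$, since otherwise $h_j$ could not decrease. Delay $(j,i)$ at step $s$. Then $\Delta>0$, and (10) gives $\rho>1$.

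Every entry of $\mathbf y(kK)=\mathbf P^k\mathbf 1$ now grows like $\rho^k$. The bound $y_i(t+1)\ge A_{ii}(t)y_i(t)$ extends this growth to all times. Each $\lambda_i(t+1)$ is a convex combination of earlier ratios $v_j/y_j$, so

$$\lambda_i(t)\ge\min_jv_j(0)-\bar G\sum_{t'\ge1}\frac{\gamma(t')}{\min_jy_j(t')}.$$

The series converges and does not depend on $\mathbf v(0)$. This proves (a).

*(b)* Now $\mathbf P\boldsymbol\pi=\boldsymbol\pi$, so $\rho=1$, and $\mathbf y\le C\boldsymbol\pi$ is bounded. Since $\mathbf I-\boldsymbol\Phi(K,0)$ is invertible on $H$, each $\mathbf f\in H$ determines a unique $K$-periodic solution $\mathbf h^{\mathbf f}$ of (9) in $H$. Thus $\Delta$ is a linear functional of $\mathbf f$. We choose the schedule so that this functional is nonzero.

Suppose first that some agent $j$ has no out-neighbor under some $\mathbf A\in\mathcal A$. Then $A_{jj}=1$, and $\mathbf A\boldsymbol\pi=\boldsymbol\pi$ forces row $j$ of $\mathbf A$ to be $\mathbf e_j^{\mathsf T}$. Put $\mathbf A$ at step $0$, a member containing a link $(j,i)$ at step $s=1$, and the other members afterwards. Then $\Delta(\mathbf f)=f_j$, which is nonzero on $H$.

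Otherwise every agent has an out-neighbor under every member, and we use the doubled sequence. Suppose $\Delta$ vanished identically for all odd $s$ and all $j$. Then every $\mathbf h^{\mathbf f}$ would be constant in time, with

$$(\mathbf A-\mathbf I)\mathbf h^{\mathbf f}=\mathbf f\qquad\text{for all }\mathbf A\in\mathcal A.$$

The map $\mathbf f\mapsto\mathbf h^{\mathbf f}$ would be injective on $H$, hence onto $H$. All members of $\mathcal A$ would then agree on $H$ and on $\boldsymbol\pi$, and so would be equal. This is a contradiction.

Let $Z=\ker\Delta$. Suppose $\mathbf g^*\notin Z$ and $\boldsymbol\lambda(t)\to\lambda^*\mathbf 1$. Then $\mathbf v$ is bounded and $g_i(\lambda_i(t))\to g_i^*$. Applying (8) to each period and using (10),

$$\boldsymbol\ell^{\mathsf T}\big(\mathbf v(kK+K)-\mathbf v(kK)\big)=\gamma(kK+1)\big(\omega\Delta(\mathbf g^*)+o(1)\big)+O\big(\gamma(kK+1)-\gamma(kK+K+1)\big).$$

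The last term is summable in $k$, while $\sum_k\gamma(kK+1)=\infty$. This contradicts the boundedness of $\mathbf v$. ■

*Corollary 1:* Let $\mathcal A$ be a family of out-degree weights, and assume $\sum_t\gamma(t)^2<\infty$. Then (3) solves the EDP for all uniformly jointly strongly connected sequences from $\mathcal A$ and all delays at most $\bar\tau$ if and only if $\bar\tau=0$ or $|\mathcal A|=1$.

*Proof:* Sufficiency follows from [1, Theorem 1], which is the delay-free case, and from Theorem 1. Necessity follows from Theorem 2, because the $D_i$ can be chosen to give $\mathbf g^*$ any direction in $H$. ■

### D. Random Networks

*Assumption 3:* The matrices $\mathbf A(t)$ are i.i.d., and their support is a family $\mathcal A$. The delays $\tau_{ji}(t)$, $j\ne i$, are i.i.d. over links and times and are independent of the matrices. Their support is $\{0,\dots,\bar\tau\}$, with $\bar\tau\ge1$.

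*Theorem 3:* Let Assumption 3 hold.

(a) If $\mathcal A$ has a common fixed vector and $\sum_t\gamma(t)^2<\infty$, then (3) solves the EDP a.s.

(b) If $\mathcal A$ has none, there is $\kappa>0$ such that $\mathbf y(t)=O(e^{-3\kappa t})$ a.s. For every instance with $\mathbf g^*\ne\mathbf 0$ and every $\mathbf v(0)$, a.s. $\boldsymbol\lambda(t)\not\to\lambda^*\mathbf 1$. If $D_j\notin X_j$ for some $j$, then a.s. $\max_i|\lambda_i(t)|\ge e^{\kappa t}$ infinitely often.

*Proof:* Let $\mathcal F_t$ be generated by steps $0,\dots,t-1$. Let $\tau$ have the law of the delays, and put $c_j=\mathbb E[1-A_{jj}(t)]>0$. Define

$$M_t[\mathbf z]=\sum_j\Big(z_j(t)+c_j\sum_{l=1}^{\bar\tau}\mathbb P(\tau\ge l)\,z_j(t-l)\Big).$$

For an adapted sequence $\mathbf z$,

$$\mathbb E\big[\mathbf 1^{\mathsf T}\mathcal L_t[\mathbf z]\,\big|\,\mathcal F_t\big]=\sum_j\Big((1-c_j)z_j(t)+c_j\sum_{l=0}^{\bar\tau}\mathbb P(\tau=l)\,z_j(t-l)\Big).$$

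Hence, if $\mathbf z(t+1)=\mathcal L_t[\mathbf z]-\gamma(t+1)\mathbf f$, then

$$\mathbb E\big[M_{t+1}[\mathbf z]\,\big|\,\mathcal F_t\big]=M_t[\mathbf z]-\gamma(t+1)\mathbf 1^{\mathsf T}\mathbf f.\tag{11}$$

Mass is thus conserved in expectation.

*(a)* Fix $\mathbf f$, and let $\mathbf b(t+1)=\mathcal L_t[\mathbf b]-\gamma(t+1)\mathbf f$ with $\mathbf b(0)=\mathbf 0$. Let $S(t)$ be the maximum minus the minimum of $b_j(t-l)/\pi_j$ over all $j$ and $0\le l\le\bar\tau$. Apart from the forcing, these ratios are updated by convex combinations with weights $A_{ij}\pi_j/\pi_i$. Therefore $S(t+1)\le S(t)+C\gamma(t+1)$.

Consider a block of $K=(N-1)|\mathcal A|+\bar\tau$ steps. With a fixed positive probability, it has no delays and begins with $N-1$ passes through $\mathcal A$. The matrix product over these passes is positive. Such a block therefore contracts $S$ by a fixed factor smaller than one, up to the forcing. By independence and Minkowski's inequality, there is $\theta<1$ with

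$$\big(\mathbb E\,S(kK+K)^2\big)^{1/2}\le\theta\big(\mathbb E\,S(kK)^2\big)^{1/2}+C\gamma(kK+1).$$

It follows that $\sum_t\mathbb E\,S(t)^2<\infty$, and in particular $S(t)\to0$ a.s.

Put $F=\mathbf 1^{\mathsf T}\mathbf f$ and $\Gamma(t)=\sum_{s=1}^t\gamma(s)$. By (11), $M_t[\mathbf b]+F\Gamma(t)$ is a martingale. Its increments are $O(S(t))$, because

$$\mathbf 1^{\mathsf T}\mathcal L_t[\mathbf b]-\mathbf 1^{\mathsf T}\mathbf b(t)=\sum_{i,j}A_{ij}(t)\big(b_j(t-\tau_{ji}(t))-b_j(t)\big).$$

So it converges a.s. to some $\xi$.

Let $\mu>0$ be the value of $M_t$ on the constant sequence $\boldsymbol\pi$. Then $M_t[\mathbf b]/\mu$ is a weighted average of the ratios defining $S(t)$. Consequently,

$$\mathbf b(t)=\mu^{-1}\big(\xi-F\Gamma(t)\big)\boldsymbol\pi+o(1)\quad\text{a.s.}$$

By linearity, one null set serves for all $\mathbf f$. Every $\mathbf f$ with $F>0$ is therefore restoring, and Lemma 1 applies.

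*(b)* By (11), $M_t:=M_t[\mathbf y]$ is a positive martingale. The nonnegative histories $(\mathbf y(t),\dots,\mathbf y(t-\bar\tau))$ with $M_t=1$ form a compact set. On this set, $\mathbb E[\sqrt{M_{t+2}}\mid\text{history}]$ is continuous and, by Jensen's inequality, at most one.

Suppose it equals one for some history. Then $M_{t+2}=1$, and hence $M_{t+1}=1$, for every outcome of the next two steps. For any $j$, choose a member $\mathbf A$ containing a link $(j,i)$. Changing the delay of that link at step $t$ from $0$ to $l$ changes $M_{t+1}$ by $A_{ij}(y_j(t-l)-y_j(t))$. Hence the history is constant in time, and $\mathbf y(t)\ne\mathbf 0$.

The same argument at step $t+1$ gives $\mathbf y(t+1)=\mathbf y(t)$ for every outcome of step $t$. Taking zero delays, we obtain $\mathbf A\mathbf y(t)=\mathbf y(t)$ for all $\mathbf A\in\mathcal A$. The average of $\mathcal A$ is irreducible, so $\mathbf y(t)>0$. This is a common fixed vector, a contradiction.

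By compactness and homogeneity, $\mathbb E\sqrt{M_{2k}}\le C\theta^k$ for some $\theta\in(0,1)$. Markov's inequality and the Borel–Cantelli lemma give $M_{2k}=O(\theta^k)$ a.s. Since $M_{2k}$ bounds both $\mathbf y(2k)$ and $\mathbf y(2k-1)$ up to a constant, $\mathbf y(t)=O(e^{-3\kappa t})$ with $e^{-6\kappa}=\theta$.

Now consider the event that $\max_i|\lambda_i(t)|<e^{\kappa t}$ for all large $t$. On it, $\mathbf w(t)=O(e^{-2\kappa t})$ a.s. Fix $j$ and a member $\mathbf A$ containing a link $(j,i)$. Compare two outcomes of step $t$:

- the matrix is $\mathbf A$ and there are no delays;
- the matrix is $\mathbf A$ and only $(j,i)$ is delayed, by one step.

Both have a fixed positive probability. If $|v_j(t)-v_j(t-1)|>e^{-\kappa t}$, one of them gives $|w_i(t+1)|\ge A_{ij}e^{-\kappa t}/2$. By Lévy's lemma, on our event we therefore have $|v_j(t)-v_j(t-1)|\le e^{-\kappa t}$ for all large $t$, a.s.

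Moreover $v_j(t)\to0$, so summing the increments gives $v_j(t)=O(e^{-\kappa t})$. Thus

$$\gamma(t)g_j(\lambda_j(t))=w_j(t)-v_j(t)=O(e^{-\kappa t}).$$

Since $\sum_t\gamma(t)=\infty$, we obtain $\liminf_t|g_j(\lambda_j(t))|=0$ for every $j$. This is impossible if some $D_j\notin X_j$. It is also impossible if $\boldsymbol\lambda(t)\to\lambda^*\mathbf 1$ and $\mathbf g^*\ne\mathbf 0$. ■

### E. Restoring Exactness by Damping

Replace $\mathbf A(t)$ in (2) by

$$\hat{\mathbf A}(t)=(1-\varepsilon(t))\mathbf I+\varepsilon(t)\mathbf A(t),\tag{12}$$

where $\varepsilon(t)\in(0,1/2]$ is nonincreasing. Diminishing mixing weights are a known remedy for noisy or compressed messages; see, e.g., [16]. Here they make the loss of mass summable. A constant $\varepsilon$ does not suffice, since Theorem 2 applies to the damped family.

Let $\sigma(t)\ge0$ now denote the oldest time read at step $t$, and put $E(t)=\sum_{s=\sigma(t)}^{t-1}\varepsilon(s)$.

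*Theorem 4:* Let the graphs of $\mathbf A(t)$ be uniformly jointly strongly connected, and let all positive entries be at least $a>0$. Suppose that

$$\frac{\gamma(t)}{\varepsilon(t)}\to0,\qquad\sup_tE(t)<\infty,\qquad\sum_t\varepsilon(t)E(t)<\infty.\tag{13}$$

Then (3) with the weights (12) solves the EDP. In particular, the choice $\gamma(t)=c/t$ with $c>0$ and $\varepsilon(t)=\ln(t+3)/(t+3)$ works for all delays that are $O(t/\ln^4t)$.

*Proof: Step 1 (mixing).* By (13) and Assumption 2, $\sum_t\varepsilon(t)=\infty$. Divide time into consecutive blocks, on each of which the sum of $\varepsilon$ lies in $[T,T+\frac12)$.

Fix a nonempty proper set of agents, and split a block into groups of $T$ steps. Every complete group contains a step at which some link leaves the set. At that step, $\varepsilon$ is at least $1/T$ times its sum over the next group. The first group has sum at most $T/2$, so the sum of $\varepsilon$ over these crossing steps is at least $1/2$. Hence some outgoing link $(j,i)$ satisfies $\sum\varepsilon(t)A_{ij}(t)\ge a/(2N^2)$ over the block.

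Use $1-\varepsilon\ge4^{-\varepsilon}$ and count the paths with at most one jump. In the product of the $\hat{\mathbf A}(t)$ over the block, the $(i,j)$ entry and all diagonal entries are at least $\beta_0=4^{-(T+1)}a/(2N^2)$. The entries of at least this size therefore form a strongly connected graph with self-loops.

Call $N-1$ consecutive blocks a *round*, and let the rounds start at $s_0=0,s_1,\dots$. The product over a round has all entries at least $\beta=\beta_0^{N-1}$. The sum of $\varepsilon$ over a round is at most $N(T+1)$.

*Step 2 (weights).* Write $\mathcal L_t[\mathbf z]=\hat{\mathbf A}(t)\mathbf z(t)+\mathcal R_t[\mathbf z]$. Then

$$\|\mathcal R_t[\mathbf z]\|\le\varepsilon(t)\sum_{s=\sigma(t)}^{t-1}\|\mathbf z(s+1)-\mathbf z(s)\|.\tag{14}$$

Let $Y(t)=\mathbf 1^{\mathsf T}\mathbf y(t)>0$. Since $\mathbf y(s+1)\ge(1-\varepsilon(s))\mathbf y(s)$, we have $\mathbf y(s)\le4^{E(t)}\mathbf y(t)$ for $\sigma(t)\le s\le t$. It follows that $\|\mathbf y(t+1)-\mathbf y(t)\|\le C\varepsilon(t)Y(t)$ for all $t$. By (14),

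$$\|\mathcal R_t[\mathbf y]\|\le C\varepsilon(t)E(t)Y(t).$$

Thus $Y(t+1)/Y(t)=1+O(\varepsilon(t)E(t))$. By (13), $Y(t)$ converges to a finite positive limit, and $\sum_t\|\mathcal R_t[\mathbf y]\|<\infty$.

Step 1 now gives $y_i(s_{k+1})\ge\beta Y(s_k)-o(1)$. Within a round, $y_i$ stays above $4^{-N(T+1)}$ times its value at the start of the round. Hence $\inf_{i,t}y_i(t)>0$.

*Step 3 (comparison).* Let $F=\mathbf 1^{\mathsf T}\mathbf f>0$. Take $\mathbf r=\mathbf y$ and $\mathbf u(0)=\mathbf 0$, and define

$$m(t)=-F\sum_{s=1}^t\frac{\gamma(s)}{Y(s)},\qquad\mathbf u(t+1)=\hat{\mathbf A}(t)\mathbf u(t)-\gamma(t+1)\Big(\mathbf f-F\frac{\mathbf y(t+1)}{Y(t+1)}\Big).$$

Then $m(t)\to-\infty$. The forcing of $\mathbf u$ lies in $H$ and has norm $o(\varepsilon(t))$. Each step is nonexpansive in $\|\cdot\|$, and each round contracts $H$ by the factor $1-\beta$. Therefore $\mathbf u(t)\to\mathbf 0$.

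Also $\|\mathbf u(t+1)-\mathbf u(t)\|=O(\varepsilon(t))$, so (14) gives $\mathcal R_t[\mathbf u]=O(\varepsilon(t)E(t))$. For $\sigma(t)\le s\le t$ we have $|m(s)-m(t)|\le CE(t)$, and delayed terms carry the factor $\varepsilon(t)$. Hence

$$\mathcal L_t[m\mathbf y]=m(t)\mathbf y(t+1)+O(\varepsilon(t)E(t)).$$

Adding the two parts of $\mathbf b=m\mathbf y+\mathbf u$ gives

$$\mathcal L_t[\mathbf b]-\gamma(t+1)\mathbf f=\mathbf b(t+1)+O(\varepsilon(t)E(t)).$$

The error is summable, so $\mathbf f$ is restoring and Lemma 1 applies.

For the stated choice of parameters, $\gamma/\varepsilon=O(1/\ln t)$, $E(t)=O(\ln^{-3}t)$ and $\varepsilon(t)E(t)=O(1/(t\ln^2t))$. Thus (13) holds. ■

## V. CASE STUDIES

The following cases use out-degree weights and are solved analytically.

### A. Two Buses with One Constant Delay

Let $C_i(x)=x^2/2$, $X_i=[0,10]$, $D_1=7$, $D_2=0$ and $\gamma(t)=1/t$. The optimum is $\lambda^*=x_1^*=x_2^*=3.5$. Both links are present at even steps and absent at odd steps. Link $(1,2)$ has constant delay one, and link $(2,1)$ has none. All hypotheses of [1, Theorem 2] hold.

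Here $\mathbf y\equiv\mathbf 1$. For even $t$,

$$w_1(t+1)=\tfrac12\big(v_1(t)+v_2(t)\big),\qquad w_2(t+1)=\tfrac12\big(v_1(t-1)+v_2(t)\big).$$

Both incremental costs therefore stay within $O(1/t)$ of $\bar v=(v_1+v_2)/2$. Adding the updates over one period gives

$$\bar v(t+1)=\bar v(t-1)-\frac1{4t}\Big(3g_1(\bar v(t-1))+4g_2(\bar v(t-1))+o(1)\Big).$$

The function $3g_1+4g_2$ is bounded and nondecreasing, and its only zero is $3$. The steps vanish and are nonsummable, so $\lambda_i(t)\to3$ from every initial condition. The buses reach agreement, yet they generate $6$ against a demand of $7$.

With $D_1=0$ and $D_2=7$, they generate $8$ instead. The limit thus depends on the fictitious split of the demand. With the damping of Theorem 4, the total generation converges to $7$ in both cases.

### B. Random Communication Networks

Let the delays satisfy Assumption 3, and let $\gamma(t)=1/t$.

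*1) Pairwise gossip:* At each step, one random bidirectional link of a connected graph is active. All weight matrices fix $\mathbf 1$, so (3) solves the EDP a.s.

*2) Independent link failures:* Each directed link of a strongly connected graph fails independently with a probability in $(0,1)$. The graph consisting of a single link $(j,i)$ lies in the support, and its matrix halves $\pi_j$. There is no common fixed vector, so Theorem 3(b) applies however small the failure probability is.

*3) A network that is always connected:* Three buses switch at random between the bidirectional paths $1$–$2$–$3$ and $2$–$1$–$3$. The respective fixed vectors are proportional to $(2,3,2)$ and $(3,2,2)$. If one bus is a pure load, then a.s. $\max_i|\lambda_i(t)|\ge e^{\kappa t}$ infinitely often, although every graph is strongly connected.

## VI. CONCLUSIONS

Gradient push-sum with outdated states does not conserve mass, but it solves the EDP on fixed strongly connected networks under the sharp condition (7). Every family of two or more weight matrices admits a schedule on which it fails with unit delays. In the independent random model, its success is decided by the existence of a common fixed vector. A vanishing damping factor restores exactness on uniformly jointly strongly connected networks.

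Convergence rates remain open, as does the largest delay growth that damping can tolerate. So does the classification for periodic switching with random delays, which is the setting of the switching experiments in [1].
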